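\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Offline Similarity Caching: A Complexity Classification for Catalogs of Fixed-Size Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A similarity cache may answer a request with a different stored object, at a cost that depends on the two objects. Neglia, Garetto and Leonardi asked under which conditions the optimal offline policy can be computed in polynomial time, as it can for exact caching. We answer this question in their basic model, where objects have equal size and only the requested object can be inserted. Unless $\mathrm P=\mathrm{NP}$, a class of finite catalogs closed under disjoint union has a polynomial optimal policy if and only if it is exact caching up to duplicate objects.

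For catalogs made of disjoint copies of one fixed finite cost matrix, we also classify approximability. Explicit conditions on the matrix separate four cases: polynomial; NP-hard with a polynomial-time approximation scheme; approximable within some constant but NP-hard to approximate within a smaller one; and NP-hard to approximate within $T^{1-\varepsilon}$ for $T$ requests. On the real line, the problem is NP-hard for the cost $|x-y|$, and NP-hard to approximate within $T^{1-\varepsilon}$ for a distance threshold.
\end{abstract}

\section{Introduction}
Many caches are allowed to return an object that only resembles the requested one. Examples arise in image retrieval~\cite{falchi}, contextual advertising~\cite{pandey}, and the serving of language models~\cite{biton}. The usual benchmark for a caching policy is the best cost achievable when the whole request sequence is known. In exact caching this benchmark is easy to compute, by B\'el\'ady's rule~\cite{belady} or by a minimum cost flow~\cite{ckpv}.

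Neglia, Garetto and Leonardi~\cite{ngl} studied the same benchmark for similarity caching. They proved that choosing the best \emph{static} cache content is NP-hard, even in the plane, and noted that the covering problems behind their proof are easy on a line. For the \emph{dynamic} problem they gave a dynamic program with $\binom mk$ states, for $m$ objects and cache size $k$. They asked whether a flow algorithm can replace it~\cite[Remark~4]{ngl}, and under which conditions B\'el\'ady's policy has a polynomial counterpart~\cite[Sect.~VIII]{ngl}.

Some hard cases are known. Biton and Friedman~\cite{biton} prove NP-hardness for a distance threshold on embedding vectors. Paging is also NP-hard when a request names a set of acceptable pages or slots (see~\cite{slots}), and when pages have different sizes~\cite{cwmx}. The closest work to ours is by Beckmann \emph{et al.}~\cite{beckmann}, who prove that offline caching with writeback costs is NP-hard and MaxSNP-hard. Their problem can be viewed as caching with two versions of each page, one of which replaces the other for free~\cite{bnt}.

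These results do not locate the boundary of tractability. Is the problem easy when each object resembles only one other, and costs form a metric? Is it easy on a line? When it is hard, can the benchmark at least be approximated?

We study catalogs that consist of many unrelated clusters, each a copy of a fixed cost matrix. The static problem is easy for such catalogs, so all the difficulty comes from the dynamics. We obtain the following results.
\begin{enumerate}
\item A single entry strictly between zero and the retrieval cost makes the problem NP-hard. Clusters of two objects suffice.
\item Every fixed matrix falls into one of four complexity classes, and we prove a lower bound and an algorithm for each hard class (Theorem~\ref{t:main}).
\item For every fixed metric matrix, local search with a restricted form of the dynamic program of~\cite{ngl} is a polynomial-time approximation scheme.
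\item Among classes of finite catalogs closed under disjoint union, only exact caching with duplicates is polynomial, unless $\mathrm P=\mathrm{NP}$. On a line, a distance threshold rules out the ratio $T^{1-\varepsilon}$ for $T$ requests, under the same assumption.
\end{enumerate}

The form of the classification follows that of constraint satisfaction problems~\cite{kstw}. The reduction in Theorem~\ref{t:apx} adapts the idea of~\cite{beckmann}. The approximation scheme is the most technical step. Its analysis uses the exchange argument of geometric local search~\cite{mustafa}, Baker's shifting~\cite{baker}, and sampling with alteration for intervals~\cite{calinescu}. The obstacle is that a small piece of the optimal schedule usually does not fit in the cache, and that space for it must be freed at almost no cost.

Section~\ref{s:model} defines the problem and states the classification. Section~\ref{s:lower} proves the lower bounds and Section~\ref{s:alg} gives the algorithms. Section~\ref{s:ext} treats general classes of catalogs and the line.

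\begin{table}
\caption{Notation}
\centering
\begin{tabular}{ll}
\hline
$k$ & cache size\\
$r_1,\dots,r_T$ & request sequence\\
$S_0$ & initial cache content\\
$S_t$ & cache content when request $t$ arrives\\
$c(x,y)$ & cost of serving $x$ when $y$ is stored\\
$F(y)$ & objects that $y$ serves for free\\
$d$ & number of objects in a cluster\\
$\mu$ & smallest positive cost\\
$\OPT$ & minimum total cost\\
\hline
\end{tabular}
\end{table}

\section{Main assumptions}
\label{s:model}
We use the model of~\cite[Sect.~II]{ngl} with retrieval cost $C_r=1$. Answering a request for $x$ with $y$ costs $C_a(x,y)\ge0$, and $C_a(x,x)=0$. The cache may retrieve an object without storing it, so only $c(x,y)=\min(C_a(x,y),1)$ matters. Let $c(x,S)=\min_{y\in S}c(x,y)$ and $c(x,\emptyset)=1$.

An instance lists an initial content $S_0$ of $k$ objects and requests $r_1,\dots,r_T$. A \emph{schedule} is a sequence of sets $S_1,\dots,S_{T+1}$ with
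\begin{equation}
\label{e:schedule}
S_1\subseteq S_0,\qquad S_{t+1}\subseteq S_t\cup\{r_t\},
\end{equation}
and $|S_t|\le k$. Request $t$ costs $1$ if it causes an \emph{insertion}, that is, if $r_t\in S_{t+1}\setminus S_t$. Otherwise it costs $c(r_t,S_t)$. The \emph{offline problem} asks for a schedule of minimum total cost.

The schedules of~\cite{ngl} are the \emph{strict} ones, in which every state has exactly $k$ objects. The difference is only a convenience.

\begin{lem}
\label{l:strict}
Any schedule can be made strict in polynomial time without increasing its cost.
\end{lem}
\begin{proof}
Maintain a set $S'_t\supseteq S_t$ of size $k$, starting from $S_0$. If $S_{t+1}\subseteq S'_t$, leave it unchanged. Otherwise the given schedule inserts $r_t$. Insert it too, in place of an element of $S'_t\setminus S_{t+1}$.
\end{proof}

A \emph{pattern} is a rational matrix $c$ on $d$ objects, with entries in $[0,1]$ and zero diagonal. It need not be symmetric. Its catalogs are the disjoint unions of copies of the pattern. The copies are called \emph{clusters}, and $c(x,y)=1$ between different clusters. The pattern is fixed, while the number of clusters, $k$ and $T$ belong to the input. Several patterns can be combined into one by taking their disjoint union.

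Let $\mu$ be the smallest positive entry, or $1$ if there is none. Let $F(y)=\{x:c(x,y)=0\}$. Two objects $y,y'$ are \emph{twins} if $c(x,y)=c(x,y')$ for all $x$.

\begin{dfn}
A pattern has the \emph{twin property} if, for every $y$, all members of $F(y)$ are twins of $y$. It has the \emph{chain property} if, for every $y$, each nonempty $Z\subseteq F(y)$ has a member $z$ with $Z\subseteq F(z)$. The pattern is of
\begin{itemize}
\item type 1 if it has the twin property and only entries $0,1$;
\item type 2 if it has the twin property and an entry in $(0,1)$;
\item type 3 if it has the chain property but not the twin property;
\item type 4 if it does not have the chain property.
\end{itemize}
\end{dfn}

The twin property implies the chain property, so each pattern has exactly one type. Type~1 is exact caching with duplicate objects. A metric is of type~2 as soon as two distinct objects are at distance less than~$1$. Two resolutions of a video give type~3 if the higher one replaces the lower one for free, but not conversely. A symmetric $0$--$1$ pattern is of type~1 if the relation $c(x,y)=0$ is transitive, and of type~4 otherwise.

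\begin{thm}
\label{t:main}
Consider the offline problem on the catalogs of a fixed pattern.
\begin{enumerate}
\item For type 1, it is solvable in polynomial time.
\item For type 2, it is NP-hard, and it has a polynomial-time $(1+\varepsilon)$-approximation for every fixed $\varepsilon>0$.
\item For type 3, it is NP-hard to approximate within some constant larger than $1$, depending on the pattern. It has a polynomial-time $(28d^2/\mu)$-approximation.
\item For type 4, it is NP-hard to approximate within $T^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$. Never changing the cache is a $(T/\mu)$-approximation.
\end{enumerate}
\end{thm}
The next two sections prove this theorem.

\section{Lower bounds}
\label{s:lower}
In all reductions, $S_0$ is taken from clusters that are never requested, so the cache is in effect initially empty. A \emph{fresh} object is one taken from a cluster that is used for nothing else. A \emph{round} is a group of consecutive requests, and it is \emph{free} if they all cost zero. A free round has no insertion. The state at its start therefore serves all of its requests for free.

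\subsection{A positive approximation cost}
Suppose that $a$ serves $b$ at cost $\alpha\in(0,1)$. Request $a$, later $b$, and later still $b$ several times. A slot is useful between the first two moments, to hold $a$, or between the last two, to hold $b$. It cannot be useful in both, because an approximate hit gives up the chance to insert $b$. This choice is enough for hardness.

\begin{thm}
\label{t:np}
The offline problem is NP-hard for every pattern with an entry $\alpha=c(b,a)\in(0,1)$.
\end{thm}
\begin{proof}
We reduce from numerical three-dimensional matching, which is NP-complete~\cite[SP16]{gj}. Its input consists of three lists of integers $u^s_1\le\dots\le u^s_n$, for $s=1,2,3$, with total sum $nB$. The question is whether they can be split into $n$ triples of sum $B$, each with one entry from every list. Put
\begin{align*}
E&=\{e\in\{1,\dots,n\}^3: u^1_{e_1}+u^2_{e_2}+u^3_{e_3}=B\},\\
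E^s_v&=\{e\in E:e_s\le v\}.
\end{align*}
Each $e\in E$ has its own cluster, with objects $a_e,b_e$. Let $k=|E|+n+1$. A \emph{checkpoint of capacity $\kappa$} takes $k-\kappa$ fresh objects and requests all of them in each of $3|E|+2$ rounds. The request sequence has three parts.
\begin{enumerate}
\item For $v=1,\dots,n$, request each $a_e$ with $e_1=v$. Then add a checkpoint of capacity $|E^1_v|-v$.
\item For $v=n-1,\dots,0$, request each $b_e$ with $e_2=v+1$. Then add a checkpoint of capacity $|E^2_v|+n-2v$.
\item For $v=1,\dots,n$, request each $b_e$ with $e_3=v$ in a burst of $\lceil1/\alpha\rceil$ requests. Then add a checkpoint of capacity $n-v$.
\end{enumerate}
If some $|E^s_v|<v$, there is no matching and we reject. Otherwise all capacities lie between $0$ and $k-1$. Let $K_0$ be the total number of fresh objects. We claim that a matching exists if and only if
\begin{equation}
\label{e:target}
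\OPT\le K_0+3|E|-(1-\alpha)|E|-\alpha n .
\end{equation}

Suppose that $\cR\subseteq E$ is a matching. For $e\in\cR$, keep $b_e$ from its first request to the end of its burst. This cluster costs $2$. For $e\notin\cR$, keep $a_e$ until it serves the first request for $b_e$, and later store $b_e$ during its burst only. This cluster costs $2+\alpha$. Exactly $\kappa$ of these objects cross a checkpoint of capacity $\kappa$, so its fresh objects fit and cost $1$ each. This gives~\eqref{e:target}.

Conversely, take a schedule within the bound~\eqref{e:target}. Each fresh object costs $1$ on its first request, and $0$ or $1$ afterwards. Every checkpoint thus has a free round, and at most $\kappa$ other objects cross it.

Let $\cL$ be the set of $e$ for which the first request for $b_e$ costs less than $1$. For such $e$, the object $a_e$ is kept until that request, and $b_e$ is not inserted then. Let $\cR$ be the set of $e$ for which $b_e$ is stored when its burst starts. For such $e$, the object $b_e$ is inserted on its first request and kept. The two sets are disjoint. If $e\notin\cR$, the burst costs at least $1$, since it either has an insertion or pays at least $\alpha$ per request. The total cost is then at least
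\[
K_0+3|E|-(1-\alpha)(|\cL|+|\cR|)-\alpha|\cR| .
\]
The last checkpoint of part 2 gives $|\cR|\le n$. So~\eqref{e:target} forces $|\cR|=n$ and $\cL=E\setminus\cR$. The checkpoints also give
\begin{align*}
|\cL\cap E^1_v|&\le |E^1_v|-v,\\
|\cL\cap E^2_v|+|\cR\setminus E^2_v|&\le |E^2_v|+n-2v,\\
|\cR\setminus E^3_v|&\le n-v .
\end{align*}
Hence $|\cR\cap E^s_v|\ge v$ for all $s$ and $v$. It follows that the $v$-th smallest of the numbers $u^s_{e_s}$, $e\in\cR$, is at most $u^s_v$. Summed over $s$ and $v$, both sides equal $nB$, so all these inequalities are equalities. The triples of $\cR$ therefore use every value of every list with its correct multiplicity, and a matching exists.
\end{proof}

\begin{rem}
The static problem is polynomial for every fixed pattern. One tries all subsets of each cluster and then divides the slots among clusters by dynamic programming.
\end{rem}

\subsection{Free approximate hits}
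Now let $c(b,a)=0$ with $a\ne b$. A stored copy of $a$ can serve any number of requests for $b$ at no cost, but those requests cannot bring it back once it is evicted. Dirty pages play a similar role in~\cite{beckmann}.

Take a graph with $n$ vertices and edge set $E$, and integers $K\ge0$ and $M\ge1$. Let $k=n+K$. Each vertex $v$ has a cluster, with objects $a_v,b_v$. There are $K$ fresh objects called \emph{pads}, and one more fresh object $f_e$ for each edge $e$.

The \emph{prefix} first requests every pad and every $a_v$ once. It then has two blocks of $M$ rounds for each edge $e$. A round of the first block requests the pads, $f_e$, and all $b_v$ with $v\notin e$. A round of the second block requests the pads and all $b_v$. Put $C_0=n+K+2|E|$.

\begin{lem}
\label{l:prefix}
(i) For every vertex cover $U$, the prefix can be served at cost $C_0$, ending with $a_v$ stored for $v\notin U$, and with $a_v$ or $b_v$ stored for $v\in U$.

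(ii) A schedule of cost less than $\mu M$ pays at least $C_0$ on the prefix. The vertices $v$ whose $a_v$ is absent at the end of the prefix form a vertex cover.
\end{lem}
\begin{proof}
(i) Store the pads and all $a_v$. For an edge $e$, choose $u\in e\cap U$. Replace the object of $u$ with $f_e$ in the first block, and replace $f_e$ with $b_u$ in the second.

(ii) The opening requests cost $n+K$, and each block has a free round. In a free round of the first block of $e$, the cache holds the pads, $f_e$, and an object of each vertex outside $e$. Only one slot is left, so some $u\in e$ has no object stored. The object $a_u$ cannot return during the prefix. The first request for $f_e$ costs $1$, and $b_u$ must be inserted in the second block before its free round.
\end{proof}

\begin{thm}
\label{t:apx}
For every pattern without the twin property, there is $\varepsilon_0>0$ such that approximating the offline problem within $1+\varepsilon_0$ is NP-hard.
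\end{thm}
\begin{proof}
Choose $a,b$ that are not twins, with $c(b,a)=0$. We may assume that
\[
\delta=c(z,b)-c(z,a)>0\quad\text{for some }z .
\]
Otherwise $c(z,b)\le c(z,a)$ for all $z$, with strict inequality for some $z$. Taking $z=a$ gives $c(a,b)=0$, and we exchange $a$ and $b$.

Take a cubic graph with minimum vertex cover size $\tau$, so that $\tau\ge n/2$. Let $K=0$ and $M=\lceil 11n/\mu\rceil$, so that $C_0=4n$. After the prefix, request each $z_v$ once. This request costs at least $c(z,a)$, and at least $c(z,b)$ if $a_v$ is absent. By Lemma~\ref{l:prefix},
\[
\OPT=4n+n\,c(z,a)+\delta\tau\le5n .
\]
By the same lemma, for $\varepsilon\le1$ a $(1+\varepsilon)$-approximate schedule yields a cover of size at most $\tau+5\varepsilon n/\delta\le(1+10\varepsilon/\delta)\tau$. Vertex cover in cubic graphs is NP-hard to approximate within some constant larger than $1$~\cite{alimonti}.
\end{proof}

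Without the chain property, losing $a$ also increases the space that its cluster needs. This amplifies the gap.

\begin{thm}
\label{t:inapprox}
For every pattern of type 4 and every $\varepsilon\in(0,1)$, approximating the offline problem within $T^{1-\varepsilon}$ is NP-hard.
\end{thm}
\begin{proof}
Choose $a$ and an inclusion-minimal nonempty $Z\subseteq F(a)$ such that no member of $Z$ serves all of $Z$ for free. Then $a\notin Z$ and $|Z|\ge2$. Fix $b\in Z$. By minimality, some member of $Z\setminus\{b\}$ serves that set for free. So two members of $Z$ suffice to serve $Z$.

We decide whether a graph has a vertex cover of size at most $K\le n$. After the prefix, add $M$ rounds, each of which requests the copy $Z_v$ of $Z$ for every vertex $v$.

Suppose that such a cover $U$ exists. Follow Lemma~\ref{l:prefix}(i) and discard the pads. For each $v\in U$, switch to two suitable members of $Z_v$ during the first added round. The total cost is at most $C_0+dK$.

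Conversely, take a schedule of cost less than $\mu M$, and let $U$ be the cover from Lemma~\ref{l:prefix}(ii). Some added round is free. At its start, every vertex has an object stored. A vertex $v\in U$ can hold only members of $Z_v$, so it has at least two. Thus $n+|U|\le k$, that is, $|U|\le K$.

Both $T/M$ and $C_0+dK$ are bounded by a polynomial in $n$ that does not depend on $M$. Some $M=n^{O(1/\varepsilon)}$ therefore satisfies $\mu M>(C_0+dK)T^{1-\varepsilon}$.
\end{proof}

\section{Algorithms}
\label{s:alg}
We now show that no type is as hard as the next one. We use the fact that the incidence matrix of points and intervals on a line is totally unimodular~\cite{schrijver}. Packing and covering programs over intervals, with integer bounds and variables in $[0,1]$, therefore have integral optima that can be found in polynomial time.

\subsection{Patterns with the twin property}
We first merge twins, so that a state is a set of twin classes and request $t$ may insert the class of $r_t$. Each request keeps its own row of costs. A schedule of objects projects to a schedule of classes of no larger cost, and a schedule of classes lifts at the same cost. If the initial state shrinks, we fill it with unused objects from new clusters.

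From now on we call the classes objects. By the twin property, \emph{a request costs zero if its object is stored, and at least $\mu$ otherwise}.

For type 1, the cost is the number of misses. Request $t$ is a hit exactly when its object is kept at all times in $(t',t]$. Here $t'$ is the previous request for that object, or $0$ for the first request for an object of $S_0$. It suffices to select as many of these intervals as possible, with at most $k$ through any time. This is the classical algorithm, and it proves item~1 of Theorem~\ref{t:main}.

For type 2 we use local search over whole schedules.

\begin{dfn}
A strict schedule $S$ is \emph{$D$-locally optimal} if there is no cheaper schedule $S'$ with $|S'_t\mathbin{\triangle}S_t|\le D$ for all $t$.
\end{dfn}

\begin{thm}
\label{t:local}
For all $d,\mu,\varepsilon>0$ there is $D$ with the following property. For a pattern with the twin property and parameters $d,\mu$, and after merging twins, every $D$-locally optimal schedule costs at most $(1+\varepsilon)\OPT$.
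\end{thm}
Appendix~\ref{a:local} contains the proof.

With $m$ objects, at most $(m+1)^D$ states lie within distance $D$ of each $S_t$. The cheapest schedule through these states is a shortest path, as in the dynamic program of~\cite{ngl}, and is found in time $m^{O(D)}T$. Start from the constant schedule, and alternate this step with Lemma~\ref{l:strict} until the cost stops decreasing. Costs are at most $T$ and have a fixed common denominator, so there are $O(T)$ iterations. With Theorem~\ref{t:np}, this proves item~2.

\begin{rem}
The dependence on $\mu$ is necessary. Replacing the off-diagonal zeros in Theorem~\ref{t:inapprox} by $1/T$ gives the twin property, and changes the cost of every schedule by at most $1$.
\end{rem}

\subsection{Patterns without the twin property}
\begin{thm}
\label{t:const}
For every pattern with the chain property, a schedule of cost at most $(28d^2/\mu)\OPT$ can be found in polynomial time.
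\end{thm}
The proof, in Appendix~\ref{a:const}, reduces the division of slots among clusters to exact caching. A reduction in the same spirit is used for laminar request sets in~\cite{slots}. With Theorem~\ref{t:apx}, this proves item~3.

Finally, consider the constant schedule for any pattern. If $\OPT=0$, then $S_0$ serves all requests for free and this schedule is optimal. Otherwise $\OPT\ge\mu$, while the schedule costs at most $T$. With Theorem~\ref{t:inapprox}, this proves item~4.

\section{Model extensions}
\label{s:ext}
The lower bounds apply whenever disjoint copies of a hard pattern are available. The next statement needs no bound on cluster size. As before, the cost between different parts of a disjoint union is $1$.

\begin{cor}
Consider a class of finite catalogs with rational costs that is closed under disjoint union. Its offline problem is polynomial if every catalog in the class is of type 1, and NP-hard otherwise.
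\end{cor}
\begin{proof}
The algorithm for type 1 is polynomial in the size of the catalog. If some catalog has another type, use it as the pattern in Theorem~\ref{t:np} or~\ref{t:apx}.
\end{proof}

The continuous instance of~\cite{ngl} is already hard in dimension one.

\begin{cor}
Let objects be rational points of $\mathbb R$, and let $C_a(x,y)=h(|x-y|)$. Here $h$ is a fixed non-decreasing function with $h(0)=0$ and $h(\bar z)\ge1$ for some $\bar z$.
\begin{itemize}
\item If $h(z)<1$ for some $z>0$, finding an optimal schedule is NP-hard.
\item If $h(z)=0$ for some $z>0$, finding a $T^{1-\varepsilon}$-approximate schedule is NP-hard for every $\varepsilon\in(0,1)$.
\end{itemize}
\end{cor}
\begin{proof}
By monotonicity we can take $z$ rational. If $h$ vanishes at a positive point, repeated doubling gives $h(z)=0<h(2z)$. Then $\{0,z,2z\}$ violates the chain property. Otherwise $\{0,z\}$ has an entry in $(0,1)$. Place translates of the pattern at mutual distance more than $\bar z$. The values of $h$ need not be rational, since both reductions read their answer ($\cR$ or $U$) from the schedule.
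\end{proof}

The only remaining case, $h(z)\ge1$ for all $z>0$, is exact caching.

\section{Conclusion and future work}
Unless $\mathrm P=\mathrm{NP}$, the dynamic program of~\cite{ngl} cannot be replaced by a polynomial algorithm even when objects are similar only in pairs. For a fixed hard pattern, approximability is decided by the hits that cost exactly zero. If they occur only between twins, the optimum can be approximated arbitrarily well. If they come from a non-transitive threshold relation, no polynomial algorithm has a much better guarantee than leaving the cache unchanged.

Several questions remain. Our value of $D$ is far too large for practice, and we do not know how well small values perform. The best constant for type 3 is open. We have also not classified the variants of~\cite[Sect.~VII]{ngl}, in which the cache must store what it retrieves or may retrieve an object that was not requested.

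\newpage
\onecolumn
\appendices

\section{Proof of Theorem~\ref{t:local}}
\label{a:local}
Fix $\eta\le1/2$ such that $1/\eta$ is an integer. Set
\[
\Lambda=16d/\eta,\qquad \gamma=\eta\Lambda^{-1/\eta}/16,\qquad R=\Pi/\eta,\qquad D=3dR,
\]
where the integer $\Pi\ge4d/\gamma$ is large enough that
\begin{equation}
\label{e:Pi}
\Big(1+\frac{8d^2}{\gamma\eta}\Big)\frac{8d^2}{\gamma^2\Pi}\le\eta .
\end{equation}
Let $S$ be $D$-locally optimal and let $O$ be a strict optimal schedule. We prove that
\begin{equation}
\label{e:goal}
\cost(S)-\cost(O)\le(60\eta/\mu)\cost(S),
\end{equation}
which gives the theorem for small $\eta$.

We split the difference between $S$ and $O$ into episodes that can be switched separately, and group them into bands that nearly preserve the occupancy of the cache. We then apply local optimality to a sparse random sample of each band.

\subsection{Runs and episodes}
Let $N(t)=|S_t\setminus O_t|=|O_t\setminus S_t|$. An \emph{old run} of an object $y$ is a maximal interval of times with $y\in S_t\setminus O_t$. A \emph{new run} is a maximal interval with $y\in O_t\setminus S_t$. The sign $s_J$ of a run $J$ is $-1$ if it is old and $+1$ if it is new. An \emph{episode} of a cluster is a maximal interval of times at which $S_t$ and $O_t$ differ on that cluster. Every run belongs to one episode. Each time of an episode lies in between $1$ and $d$ of its runs.

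Attach request $t$ to an episode $e$ if $r_t$ is in the cluster of $e$, and $e$ contains $t$ or $t+1$. By maximality there is at most one such episode. Let $g_e$ be the cost in $S$ of the requests attached to $e$, minus their cost in $O$. Unattached requests have the same cost in both schedules, so $\sum_e g_e=\cost(S)-\cost(O)$. Write $g(A)=\sum_{e\in A}g_e$.

If request $t$ costs less than $1$ in $S$, fix an object of $S_t$ that attains this cost, and call it the \emph{server} of $t$ in $S$. The server is $r_t$ whenever $r_t\in S_t$. Define servers in $O$ likewise. The \emph{weight} $w_J$ of an old (new) run $J$ of $y$ is the number of $t\in J$ whose server in $S$ (in $O$) is $y$.

A request contributes to at most two weights. If it is free in both schedules, it contributes to none, since then $r_t\in S_t\cap O_t$. Every other request costs at least $\mu$ in one of the two schedules. Define the \emph{mass} of an episode $e$ as $|g_e|$ plus the weights of its runs. The total mass $W$ then satisfies
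\begin{equation}
\label{e:mass}
W\le(1+2/\mu)\big(\cost(S)+\cost(O)\big)\le6\cost(S)/\mu .
\end{equation}

For a set $A$ of episodes, let $H^A$ agree with $O$ on those episodes and with $S$ elsewhere. Within a cluster, each transition of $H^A$ is a transition of $S$ or of $O$. So $H^A$ satisfies~\eqref{e:schedule} and has cost $\cost(S)-g(A)$. It may exceed the cache size, by
\[
\Delta_A(t)=|H^A_t|-k=\sum_{J\text{ a run of }A,\ J\ni t}s_J .
\]
Call the new runs of $A$ and the old runs outside $A$ \emph{present}. These are the runs whose objects $H^A$ stores. Exactly $N(t)+\Delta_A(t)$ present runs contain $t$.

\begin{lem}
\label{l:exchange}
Suppose that each time lies in at most $R$ episodes of $A$. Let $x_J\in[0,1]$ be given on the present runs, with $\sum_{J\ni t}x_J\ge\Delta_A(t)$ for all $t$. Then $g(A)\le\sum_Jw_Jx_J$.
\end{lem}
\begin{proof}
By total unimodularity, some set $X$ of present runs covers each $t$ at least $\Delta_A(t)$ times and has weight at most $\sum_Jw_Jx_J$. Take $X$ inclusion-minimal. Each time then lies in at most $2dR$ runs of $X$. Indeed, $\Delta_A\le dR$, so among the runs through a given time, the $dR$ that start first and the $dR$ that end last make all others redundant.

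Delete the runs of $X$ from $H^A$. The resulting states have at most $k$ objects and differ from those of $S$ in at most $3dR=D$ objects.

Condition~\eqref{e:schedule} still holds. Suppose that a deleted old run of $y$ ends at $t$, and that $y$ is stored at $t+1$. Then $y\in S_{t+1}\cup O_{t+1}$ but $y\notin S_{t+1}\setminus O_{t+1}$. Hence $y\in O_{t+1}\setminus O_t$, and so $r_t=y$. New runs are symmetric.

A request of cost $1$ in $H^A$ cannot become more expensive. Any other request has a server in the schedule that its cluster follows. If this server is not deleted, the cost is unchanged. In particular no new insertion arises, because that would require deleting $r_t$, which would be the server. If the server is deleted, the cost grows by at most $1$, and the request is counted in the weight of the deleted run.

The new schedule thus costs at most $\cost(S)-g(A)+\sum_{J\in X}w_J$. Local optimality gives the claim.
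\end{proof}

\subsection{Bands}
The \emph{depth} of a run or episode is the minimum of $N$ over it, and is at least $1$. For every $b>0$ and every time $t$,
\begin{equation}
\label{e:shallow}
\text{fewer than $4b$ runs, and fewer than $4b$ episodes, contain $t$ and have depth less than $b$.}
\end{equation}
Indeed, each of them contains the nearest time $t'\le t$ or the nearest time $t'\ge t$ with $N(t')<b$. Such a time lies in $2N(t')<2b$ runs, and in at most as many episodes.

The \emph{level} of an episode $e$ is $\lfloor\log_\Lambda\dep(e)\rfloor$. For some residue class modulo $1/\eta$, the episodes with levels in that class have total mass at most $\eta W$. Call these levels \emph{buffers}. A \emph{band} consists of the episodes in a maximal range $i,\dots,j-1$ of levels that are not buffers. Thus $1\le j-i<1/\eta$, level $j$ is a buffer, and so is level $i-1$ if $i>0$.

Fix such a band $\cB$ and put $Q=4\Lambda^j$. By~\eqref{e:shallow}, each time lies in at most $Q$ episodes and $dQ$ runs of $\cB$. Let $\beta(t)$ count the old runs through $t$ that belong to episodes of level $i-1$ or $j$. Put $n(t)=\min(N(t),\Lambda^{j+1})$. At every time $t$ in an episode of $\cB$, we have $n(t)\ge\Lambda^i$ and
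\begin{equation}
\label{e:balance}
\Delta_{\cB}(t)-\beta(t)\le\eta\, n(t)/4 .
\end{equation}
If $N(t)\ge\Lambda^{j+1}$, this follows from $\Delta_\cB(t)\le dQ=\eta\Lambda^{j+1}/4$. Otherwise all episodes through $t$ have level at most $j$. The signs of all runs through $t$ sum to zero, so $\Delta_\cB(t)$ is at most the number of old runs through $t$ outside $\cB$. Those not counted by $\beta(t)$ belong to episodes of depth less than $\Lambda^{i-1}$. By~\eqref{e:shallow} there are at most $4d\Lambda^{i-1}=\eta\Lambda^i/4$ of them.

\subsection{Sampling a band}
Let $p=\min(1,\Pi/Q)$. Put each episode $e\in\cB$ into a set $\tilde A$ independently with probability $p$. Let $\xi_e$ be the indicator of this event, and let $\xi_J=\xi_e$ for the runs of $e$.

Let $A$ consist of those $e\in\tilde A$ whose first time lies in fewer than $R$ other episodes of $\tilde A$. Each time lies in at most $R$ episodes of $A$, as one sees by considering the one that starts last. Markov's inequality gives
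\begin{equation}
\label{e:reject}
\Pr(e\in\tilde A\setminus A)\le p\cdot pQ/R\le p\eta .
\end{equation}

Order the runs of $\cB$ by weight, breaking ties in a fixed way, and write $J'\succ J$ if $J'$ is heavier. For $t\in J$ let
\[
Y_J(t)=\sum_{J'\succeq J,\ J'\ni t}s_{J'}(\xi_{J'}-p).
\]
Call $J$ \emph{flagged} if $Y_J(t)>\theta$ for some $t\in J$, where $\theta=\eta p\Lambda^i/4$.

Call $J$ \emph{crowded} if it contains more than $dQ/\eta$ endpoints of heavier runs of $\cB$. Here the first and the last time of each run count separately. Let $w(\cB)$ be the total weight of the runs of $\cB$. The crowded runs have total weight at most $2\eta\,w(\cB)$. To see this, spread the weight of each crowded run evenly over the endpoints just counted. An endpoint of $J'$ lies in at most $dQ$ runs and receives at most $\eta w_{J'}/(dQ)$ from each.

\begin{lem}
\label{l:flag}
If $J$ is not crowded, then $\Pr(J\text{ is flagged}\mid\xi_J)\le\eta$.
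\end{lem}
\begin{proof}
If $p=1$, then $Y_J=0$. Otherwise $pQ=\Pi$ and $\theta=\eta\Pi\Lambda^{i-j}/16\ge\gamma\Pi$. Write $Y_J(t)=\sum_ef_e(t)(\xi_e-p)$. The coefficients are deterministic, $|f_e(t)|\le d$, and at most $Q$ of them are nonzero at any time.

A \emph{change} is a pair $(e,t)$ with $t,t+1\in J$ and $f_e(t)\ne f_e(t+1)$. It requires a heavier run of $e$ that ends at $t$ or starts at $t+1$. So there are at most $dQ/\eta$ changes. Cut $J$ greedily into intervals, each with at most $\gamma Q/(8d)$ changes inside it. Each interval but the last, together with the boundary after it, has more changes than that. Hence there are at most $1+8d^2/(\gamma\eta)$ intervals.

Throughout one of these intervals,
\[
Y_J(t)\le d+\sum_{e:\,f_e\text{ constant}}f_e\,(\xi_e-p)+d\sum_{e:\,f_e\text{ not constant}}(\xi_e+p),
\]
where both sums omit the episode of $J$. The right side does not depend on $t$ and is independent of $\xi_J$. Its mean is at most $d+\gamma\Pi/4\le\gamma\Pi/2$, and its variance is at most $2d^2pQ=2d^2\Pi$. By Chebyshev's inequality it exceeds $\gamma\Pi$ with probability at most $8d^2/(\gamma^2\Pi)$. A union bound and~\eqref{e:Pi} finish the proof.
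\end{proof}

\subsection{Making room for the sample}
For each outcome of the sampling, define $x$ on the runs present in $H^A$ as follows:
\begin{itemize}
\item $x_J=1$ for the flagged new runs of $A$, and for the old runs of $\tilde A\setminus A$;
\item $x_J=p$ for the flagged old runs of $\cB\setminus\tilde A$, and for the old runs of episodes of level $i-1$ or $j$;
\item $x_J=0$ otherwise.
\end{itemize}
The remaining excess at time $t$ is
\[
\sigma(t)=\Delta_A(t)-\sum_{J\ni t}x_J=\sum_{J\text{ a run of }\cB,\ J\ni t}\phi_J-p\beta(t).
\]
Here $\phi_J=1$ for an unflagged new run of $A$, $\phi_J=-1$ for an old run of $\tilde A$, $\phi_J=-p$ for a flagged old run outside $\tilde A$, and $\phi_J=0$ otherwise. Every run has $\phi_J\le s_J\xi_J$, and every flagged run has $\phi_J\le s_Jp$.

If $t$ lies in no episode of $\cB$, then $\sigma(t)\le0$. Otherwise let $J^*$ be the lightest unflagged run of $\cB$ through $t$. Apply the first bound on $\phi_J$ to the runs $J\succeq J^*$, and the second to the lighter runs, which are all flagged. If there is no $J^*$, apply the second bound to all runs. Since $Y_{J^*}(t)\le\theta$, inequality~\eqref{e:balance} gives
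\begin{equation}
\label{e:excess}
\sigma(t)\le p\Delta_\cB(t)+\theta-p\beta(t)\le p\eta\,n(t)/2 .
\end{equation}

We remove this excess with a small share of all sufficiently deep runs. For every run $J$, in $\cB$ or not, put
\[
\rho^\cB_J=
\begin{cases}
\eta\min\big(1,\Lambda^{j+1}/\dep(J)\big), & \text{if }\dep(J)\ge\Lambda^i/8,\\
0, & \text{otherwise.}
\end{cases}
\]
On the present runs let $x'_J=x_J+(1-x_J)\,p\rho^\cB_J\in[0,1]$.

Suppose that $\sigma(t)>0$. The sum of $1-x_J$ over the present runs through $t$ is $N(t)+\sigma(t)>N(t)$. By~\eqref{e:shallow}, runs of depth less than $N(t)/8$ contribute less than $N(t)/2$ to this sum. All other runs through $t$ have depth between $\Lambda^i/8$ and $N(t)$, so they have $\rho^\cB_J\ge\eta\,n(t)/N(t)$. Passing from $x$ to $x'$ therefore adds at least $p\eta\,n(t)/2$ at time $t$. By~\eqref{e:excess}, Lemma~\ref{l:exchange} applies to $x'$, and for every outcome
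\begin{equation}
\label{e:outcome}
g(A)\le\sum_Jw_Jx_J+p\sum_Jw_J\rho^\cB_J .
\end{equation}

\subsection{Summing over the bands}
Take expectations in~\eqref{e:outcome}. By~\eqref{e:reject}, the left side has mean at least $p\,g(\cB)-p\eta\sum_{e\in\cB}|g_e|$. The mean of $\sum_Jw_Jx_J$ has three parts.
\begin{itemize}
\item The old runs of $\tilde A\setminus A$ contribute at most $p\eta\,w(\cB)$, by~\eqref{e:reject}.
\item The other flagged runs contribute at most $3p\eta\,w(\cB)$, by Lemma~\ref{l:flag} and the bound on crowded runs.
\item The buffer runs contribute at most $p\,w_{\mathrm{buf}}(\cB)$, where $w_{\mathrm{buf}}(\cB)$ is the weight of the runs of episodes of level $i-1$ or $j$.
\end{itemize}
Dividing by $p$ gives
\begin{equation}
\label{e:band}
g(\cB)\le4\eta\,\mathrm{mass}(\cB)+w_{\mathrm{buf}}(\cB)+\sum_Jw_J\rho^\cB_J .
\end{equation}

Every run satisfies $\sum_\cB\rho^\cB_J\le3\eta$. Indeed, list from the top the bands with $\Lambda^i\le8\dep(J)$, including empty ones. The first two contribute at most $\eta$ each. The second has $\Lambda^{j+1}\le8\dep(J)$, and $\Lambda^{j+1}$ drops by a factor of at least $\Lambda\ge32$ from each band to the next. So the remaining bands contribute less than $\eta$ in total.

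Now sum~\eqref{e:band} over all bands. Each buffer level is adjacent to at most two bands, and the buffer episodes themselves contribute at most $\eta W$ to $\sum_eg_e$. Hence
\[
\cost(S)-\cost(O)=\sum_eg_e\le(4+2+3+1)\,\eta W .
\]
With~\eqref{e:mass}, this is~\eqref{e:goal}. \hfill$\square$

\section{Proof of Theorem~\ref{t:const}}
\label{a:const}
Let cluster $i$ have $n_i$ objects in $S_0$. For each $\ell\in\{1,\dots,d\}$, cut the times $1,\dots,T$ into \emph{$(i,\ell)$-phases}. A phase is \emph{complete}, and ends, at the first time when no set of at most $\ell-1$ objects serves all its requests to cluster $i$ for free. The last phase may be incomplete. Call the pair $(i,\ell)$ \emph{idle} if $\ell>n_i$ and it has no complete phase.

Among the phases of all pairs that are not idle, select as many as possible, with at most $k$ through any time. This is an interval packing problem. Call the other phases of these pairs \emph{lost}. Let $L_i$ count the lost phases of cluster $i$, and let $L=\sum_iL_i$.

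We first bound $L$. Let $O$ be a strict optimal schedule. An \emph{event} of a cluster is a request to it that has positive cost in $O$, or an eviction from it by $O$. Every eviction comes with an insertion, so the total number of events is $V\le2\OPT/\mu$.

Consider selecting each $(i,\ell)$-phase throughout which $O$ stores at least $\ell$ objects of cluster $i$. This selection is feasible. If a complete phase contains no event of its cluster, the content of that cluster is constant during the phase and serves it for free. The content then has at least $\ell$ objects, so the phase is selected. If a cluster has no event at all, its pairs with $\ell>n_i$ are idle and all its other phases are selected. So this selection loses at most $dV$ complete phases and $dV$ incomplete ones. It follows that $L\le2dV$.

We now build a schedule in which each cluster, at each time, stores no more objects than it has selected phases. Such a schedule respects the cache size.

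Suppose that $L_i=0$ and that the initial content of cluster $i$ serves all its requests for free. Then the cluster keeps that content, for which its phases with $\ell\le n_i$ provide the space. Every other cluster has a lost phase or an event, so there are at most $L+V$ of them.

For such a cluster $i$, cut time at the boundaries of its lost phases, into at most $2L_i+1$ segments. In a segment, let $\ell$ be the least index such that $(i,\ell)$ is idle or has a lost phase containing the segment. Put $\ell=d+1$ if there is none. The cluster has at least $\ell-1$ selected phases at each time of the segment. Moreover, some set of at most $\ell-1$ objects serves for free all its requests in the segment, except possibly one at the last time. This is clear for $\ell=d+1$. Otherwise it holds because the segment lies within one $(i,\ell)$-phase.

Assign each of these requested objects to one object $y$ of that set that serves it for free, and reserve one slot for each $y$. By repeated use of the chain property, the objects assigned to $y$ can be ordered so that each serves all later ones for free. Start the segment with the slot empty, and always keep in it the earliest object in this order that has been requested so far. A request then has positive cost only if it is the first for its object in the segment, or if it occurs at the last time. So the segment costs at most $d+1$.

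There are at most $3L+V$ segments in all, and the total cost is at most
\[
(d+1)(3L+V)\le(d+1)(6d+1)\,\frac{2\OPT}{\mu}\le\frac{28d^2}{\mu}\,\OPT .
\]
\hfill$\square$

\end{document}
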